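\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Reg}{\mathrm{Regret}}

\title{A Short Proof of the Regret Bounds for Reinforcement Learning\\ under Locally Bounded Misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
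Reinforcement learning (RL) often uses function classes that are accurate only on average over the states that policies visit. Li and Yang showed that optimistic value-based and model-based algorithms tolerate such \emph{locally bounded} misspecification. The regret is $\widetilde O(\mathrm{poly}(dH)(\sqrt K+K\zeta))$ for class complexity $d$, horizon $H$, $K$ episodes and error level $\zeta$.

We give a short, self-contained proof built on one exponential inequality and one pigeonhole count. It needs no virtual data process, no fourth moments and no analysis of sensitivities. We also repair a step of the original argument that fails when pointwise errors are of order $H$. In that regime least squares provably loses a factor $\sqrt H$. A clipped regression, covered by the same proof, attains the stated rate.
\end{abstract}

\section{Introduction}

In reinforcement learning (RL) with a large state space, values or transitions are estimated within a function class, and the class rarely contains the truth. Classical guarantees ask for an approximation error of at most $\zeta$ at every state-action pair \citep{jin2020,wang2020,ayoub2020}. It is more natural to ask only that the error be \emph{locally bounded}, that is, small on average under every distribution induced by a policy.

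\citet{li2024} showed that this suffices for general function classes. Their main theorem bounds the regret of the value-based algorithm Robust-LSVI, with probability $1-\delta$, by
\begin{equation}\label{eq:LY}
\widetilde O\Big(\sqrt{d_EH^3}\,K\zeta\log(1/\delta)+\sqrt{d_E^2KH^3}\,\log(1/\delta)\Big),
\end{equation}
where $d_E$ is the eluder dimension. A companion theorem treats the model-based algorithm Robust-UCRL-VTR.

Their proof controls the accumulated error by a two-case argument using fourth moments, builds the confidence set through five lemmas, and attaches a virtual process that samples from the optimal policy. It also imports from \citet{wang2020} both the analysis of sensitivity sampling and the bound on the sum of bonuses. Much of the work is then repeated for the model-based algorithm. This raises the question: \emph{how much of this machinery does the result need?}

In this paper we prove both theorems from first principles, with three simplifications.
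\begin{itemize}
\item \emph{One count does two jobs.} The pigeonhole count that bounds the bonuses also says that the $j$-th most uncertain data point has importance $O(d_E/j)$. We keep that point with probability about $d_E/j$, up to a logarithm. This replaces the analysis of sensitivity sampling (Lemma~\ref{lem:stable}).
\item \emph{One regression lemma serves both algorithms.} Squared errors are nonnegative, so a multiplicative bound controls their sum from second moments alone (Lemma~\ref{lem:reg}).
\item \emph{The optimal policy is never sampled.} Given the confidence sets, the regret of each episode obeys a deterministic inequality. Its bias terms are exactly the expectations that the assumption bounds.
\end{itemize}

The original statement needs one correction. Its proof treats each pointwise error as $O(1)$, although the assumptions allow errors of order $H$. For the original algorithm we prove \eqref{eq:LY} when the errors are $O(\sqrt H)$, and for arbitrary errors once $K\zeta^2$ is large. In the remaining regime our bound has $H^2\sqrt K$ in place of $H^{3/2}\sqrt K$, and a two-state example shows that \eqref{eq:LY} is false there for least squares. We therefore carry a clipping level $\kappa$ through the proof. The choice $\kappa=\infty$ is least squares. The choice $\kappa=1$ gives \eqref{eq:LY} in every regime, under weaker assumptions than the original ones.

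\section{Related work}

\paragraph{Misspecified bandits and regression.}
The eluder dimension is due to \citet{russo2013}. Our Lemmas~\ref{lem:reg}--\ref{lem:sum} adapt their confidence bound, their pigeonhole argument and their bound on sums of widths. Min-max estimation from truncated pairwise comparisons comes from \citet{audibert2011} and \citet{baraud2017}, and \citet{amortila2024} use a related estimator for misspecified regression. \citet{ye2023} limit the influence of corrupted samples by weighting instead.

\paragraph{RL with function approximation.}
Robust-LSVI builds on \citet{wang2020}, who introduced stable bonuses and the covering argument that we use. \citet{kong2021} score each point against its predecessors, as we do. Bounding importance by the reciprocal of a rank resembles the peeling argument of \citet{varadarajan2012}. Value-targeted regression is due to \citet{ayoub2020}.

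Apart from \citet{li2024}, the closest result is that of \citet{agarwal2023}, who treat linear MDPs with misspecification averaged over policy distributions. Proving near-optimism only at the initial state, through an expectation under the comparator policy, appears there and in \citet{uehara2022}. The recent KL-regularized analysis of \citet{hong2026} assumes pointwise error bounds.

\section{Preliminary}

\subsection{Episodic RL}
An MDP has states $\cS$, a finite action set $\cA$, horizon $H$, transition kernel $\PP$, deterministic reward $r:\cS\times\cA\to[0,1]$ and a fixed initial state $s_1$. We write $z=(s,a)$ and $\PP V(z)=\E_{s'\sim\PP(\cdot|z)}V(s')$. A policy $\pi$ has value functions $V_h^\pi$ and state-action law $d_h^\pi$ at step $h$, and $d^\pi=\frac1H\sum_h d^\pi_h$. An optimal policy $\pi^*$ has value functions $V_h^*$ and $Q_h^*$. An agent that plays $\pi^k$ in episode $k$ has
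\[
\Reg(K)=\sum_{k=1}^K\big(V_1^*(s_1)-V_1^{\pi^k}(s_1)\big).
\]

\subsection{Function Approximation}
Put $M=H+1$. In both settings $\cF$ is a class of functions from a set $\mathcal X$ to $[0,M]$.

\paragraph{Value-based.} Here $\mathcal X=\cS\times\cA$.

\paragraph{Model-based.} The agent knows $r$ and a class $\mathcal P$ of kernels. Let $V^*_{P,h}$, for $h\le H+1$, be the optimal value functions under $P\in\mathcal P$, and let $\mathcal V$ be the set of all of them. Then $\mathcal X=\cS\times\cA\times\mathcal V$ and $\cF=\{f_P:P\in\mathcal P\}$, where $f_P(z,V)=PV(z)$.

\paragraph{Notation.}
The $T=KH$ steps are numbered in time order, and $I_k$ is the set of steps of episode $k$. Step $t$ visits $z_t$ and moves to $s'_t$. Its regression input $x_t\in\mathcal X$ is known before that move. The inputs of the episodes before $k$ form the list $\cZ^k$. The expectation $\E_k$ conditions on everything that precedes the execution of $\pi^k$.

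The letter $C$ denotes an absolute constant. As in \eqref{eq:LY}, $\widetilde O$ hides logarithmic factors, including logarithms of covering numbers. Like \citet{li2024}, we take measurability and the existence of optimizers for granted.

\section{Robust RL Algorithms with General Function Approximation}

\subsection{The Regression Step}
Fix $\kappa\in[1,\infty]$. For $a\in\mathbb R$ and a list $\cZ$ of inputs, define
\[
\psi(a)=\max\{-\kappa,\min\{a,\kappa\}\},\qquad
\rho(a)=a\psi(a)=\min\{a^2,\kappa|a|\},\qquad
\|g\|_{\cZ}^2=\sum_{x\in\cZ}\rho(g(x)).
\]
The \emph{fit} to data $(x_t,y_t)$ is
\[
\widehat f\in\argmin_{f\in\cF}\ \sup_{f'\in\cF}\Delta(f,f'),\qquad
\Delta(f,f')=\sum_t\psi\big(f(x_t)-f'(x_t)\big)\big(f(x_t)+f'(x_t)-2y_t\big).
\]
For $\kappa=\infty$ we have $\psi(a)=a$ and $\rho(a)=a^2$, and $\Delta(f,f')$ is the difference of the two squared losses. The fit is then ordinary least squares and $\|\cdot\|_\cZ$ is the usual empirical norm. The reader may keep this case in mind throughout.

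\subsection{Value-based Algorithm}
Robust-LSVI uses $x_t=z_t$ and deterministic radii $\beta_1\le\dots\le\beta_K$. In episode $k$ it sets $V^k_{H+1}=0$ and, for $h=H,\dots,1$, does the following.
\begin{enumerate}
\item Let $f_h^k$ be the fit to the pairs $\big(z_t,\,r(z_t)+V^k_{h+1}(s_t')\big)$ of all earlier episodes.
\item Form a confidence set $\widehat\cF_h^k\subseteq\cF$. Let $b_h^k=\omega(\widehat\cF^k_h,\cdot)$, where $\omega(\mathcal G,z)=\sup_{f,f'\in\mathcal G}|f(z)-f'(z)|$.
\item Set $Q_h^k=\min\{f_h^k+b_h^k,H\}$ and $V_h^k=\max_aQ_h^k(\cdot,a)$, and let $\pi_h^k$ be greedy for $Q^k_h$.
\end{enumerate}
It then plays $\pi^k$. We need only one property of step 2.

\begin{definition}[Stable rule]\label{def:stable}
A rule for step 2 is \emph{$W$-stable} if there is a deterministic family $\mathcal W$ of at most $W$ nonempty subsets of $\cF$ such that, with probability at least $1-\delta/2$, every $\widehat\cF_h^k$ belongs to $\mathcal W$ and satisfies
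\begin{equation}\label{eq:sandwich}
\{f\in\cF:\|f-f_h^k\|_{\cZ^k}\le\beta_k\}\ \subseteq\ \widehat\cF_h^k\ \subseteq\ \{f\in\cF:\|f-f_h^k\|_{\cZ^k}\le6\beta_k\}.
\end{equation}
\end{definition}

\subsection{Model-based Algorithm}
At step $h$ of episode $k$, Robust-UCRL-VTR records $x_t=(z_t,V_{h+1}^k)$ and $y_t=V^k_{h+1}(s_t')$. Before episode $k$ it computes the fit $\widehat f^k$ to the pairs recorded so far. It then chooses $P^k$ to maximize $V^*_{P,1}(s_1)$ over
\[
\mathcal B^k=\{P\in\mathcal P:\|f_P-\widehat f^k\|_{\cZ^k}\le\beta_k\}.
\]
It sets $V_h^k=V^*_{P^k,h}$ and plays the greedy optimal policy $\pi^k$ of $P^k$.

\section{Theoretical Analysis}

\begin{definition}[Eluder dimension]
A point $x$ is \emph{$\varepsilon$-independent} of a list $\cZ$ if some $g=f-f'$ with $f,f'\in\cF$ has $\sum_{x'\in\cZ}g(x')^2\le\varepsilon^2$ and $|g(x)|>\varepsilon$. The number $\dim_E(\cF,\varepsilon)$ is the greatest length of a list in which, for some common $\varepsilon'\ge\varepsilon$, each point is $\varepsilon'$-independent of the earlier ones. We put $d_E=\max\{1,\dim_E(\cF,1/T)\}$.
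\end{definition}

\subsection{Regret Bound of Robust-LSVI}

\begin{assumption}[Covers]\label{ass:cover}
(i) There is a map $f\mapsto[f]$ from $\cF$ into a set $\cF_0\subseteq\cF$ of size $N$, with $\|f-[f]\|_\infty\le1/T$.
(ii) There is a map $z\mapsto[z]$ from $\cS\times\cA$ into a subset of size $N'$, with $|f(z)-f([z])|\le1/T$ for all $f\in\cF$.
\end{assumption}

\begin{assumption}[Locally bounded misspecification]\label{ass:value}
For each $V:\cS\to[0,H]$ there is $\bar f_V\in\cF$ whose error $\xi_V=\bar f_V-r-\PP V$ satisfies $\E_{d^\pi}\xi_V^2\le\zeta^2$ for all $\pi$.
\end{assumption}

\citet{li2024} assume the corresponding bound for each of the first four moments. Let $B\in(0,M]$ bound all the errors almost surely under every $d^\pi$. This is no restriction, since $B=M$ always works. We require
\begin{equation}\label{eq:beta}
\beta_k\ \ge\ 20\sqrt{kH\zeta^2+\big(H^2+H\rho(B)\big)\ell},\qquad \ell=\log(16N^2W/\delta).
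\end{equation}

\begin{theorem}[Value-based regret bound]\label{thm:value}
Let Assumptions~\ref{ass:cover} and~\ref{ass:value} hold, and let $\delta\in(0,1)$. Run Robust-LSVI with any $W$-stable rule and radii satisfying \eqref{eq:beta}. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\Reg(K)\le C\beta_K\sqrt{d_ET}\,\log(2H)+2H^{3/2}K\zeta .
\end{equation}
There is a stable rule with $\log W\le Cd_E\log(2N)\log(2T)\log(2TN')$. For any rule with $\log W=\widetilde O(d_E)$, and with equality in \eqref{eq:beta}, the bound \eqref{eq:LY} holds in each of the following cases:
\begin{enumerate}
\item[(a)] $\kappa=\infty$ and $B=O(\sqrt H)$, which covers $\zeta=0$;
\item[(b)] $\kappa=\infty$ and $K\zeta^2\ge H\ell$;
\item[(c)] $\kappa=1$, with no further condition.
\end{enumerate}
\end{theorem}

The proof is in Appendices~\ref{app:common} and~\ref{app:value}.

\begin{remark}[The original algorithm]
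\citet{li2024} take $\kappa=\infty$ and use the sensitivity-sampling routine of \citet{wang2020}. By Proposition~2 of the latter paper and its proof, each call returns, with probability at least $1-\delta/(16T)$, a set between the balls of squared radii $\beta_k^2$ and $9\beta_k^2+12$. The possible outputs form a family of log-size $\widetilde O(\dim_E(\cF,\delta/T^3))$. That routine is therefore stable, and Theorem~\ref{thm:value} applies to it. Our proof does not rely on this citation, because Lemma~\ref{lem:stable} constructs a stable rule directly. In case (a), \eqref{eq:beta} is, up to constants and logarithms, the radius from which their Appendix~C derives \eqref{eq:LY}.
\end{remark}

\begin{remark}[The remaining regime]
For $\kappa=\infty$ and $B=M$, \eqref{eq:main} always gives \eqref{eq:LY} with $H^4$ in place of $H^3$ in its second term. The original proof avoids this loss by asserting $\sum_t\xi_t^2\le kH\zeta^2+O(H\log(T/\delta))$, but a single episode can contribute order $H^3$ to that sum. Proposition~\ref{prop:ls} shows that the loss is real. Its example has $\delta$ polynomially small in $K$ and $H$. We do not decide whether least squares can avoid the loss if the constants may depend arbitrarily on $\delta$.
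\end{remark}

\subsection{Regret Bound of Robust-UCRL-VTR}

\begin{assumption}[Locally bounded misspecification]\label{ass:model}
There is $\bar P\in\mathcal P$ such that the errors $\xi_{P,h}=(\bar P-\PP)V^*_{P,h+1}$ satisfy $\frac1H\sum_{h}\E_{d_h^\pi}\xi_{P,h}^2\le\zeta^2$ for all $P\in\mathcal P$ and all $\pi$.
\end{assumption}

Again $B\in(0,M]$ bounds the errors almost surely.

\begin{theorem}[Model-based regret bound]\label{thm:model}
Let Assumptions~\ref{ass:cover}(i) and~\ref{ass:model} hold, and let the radii satisfy \eqref{eq:beta} with $W=1$. With probability at least $1-\delta$, Robust-UCRL-VTR has
\[
\Reg(K)\le C\beta_K\sqrt{d_ET}\,\log(2H)+2KH\zeta .
\]
With equality in \eqref{eq:beta}, this is $\widetilde O\big(\sqrt{d_E}\,KH\zeta+\sqrt{d_EKH^3\ell}\big)$ if $B=O(\sqrt H)$, or $K\zeta^2\ge H^2\ell$, or $\kappa=1$.
\end{theorem}

This implies the model-based rate of \citet{li2024}. The proof is in Appendix~\ref{app:model}, which also gives that rate for $\kappa=\infty$ and arbitrary $B$ when $\delta$ is a constant.

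\begin{remark}\label{rem:reading}
\citet{li2024} state their assumption for $V^*_P$ without a stage index. Assumption~\ref{ass:model} is the form that their proof uses. One could instead assume their four moment bounds under $d^\pi$ for one function $V^*_{P,h}$ at a time. Then $d_h^\pi\le Hd^\pi$ gives $\E_{d^\pi_h}\xi_{P,h}^2\le(H\zeta^4)^{1/2}$, so Theorem~\ref{thm:model} holds with $H^{1/4}\zeta$ in place of $\zeta$. Under that reading the extra factor is necessary (Proposition~\ref{prop:stage}).
\end{remark}

\section{Conclusion}
Robustness to locally bounded misspecification follows from a regression bound, a pigeonhole count and the Bellman recursion. The same count supplies the stable bonuses, and second moments of the error suffice. We have treated known $\zeta$. The meta-algorithm of \citet{li2024} for unknown $\zeta$ is a separate reduction, which we have not revisited.

\appendix

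\section{Lemmas Common to Both Algorithms}\label{app:common}

We use only the two elementary facts proved in Appendix~\ref{app:aux}. In particular, $\|\cdot\|_\cZ$ obeys the triangle inequality for every $\kappa$.

\begin{lemma}[Regression]\label{lem:reg}
Let $y_t\in[0,M]$ be revealed by the transition at step $t$, and let $\mu_t$ be its conditional mean just before that transition. Fix $\bar f\in\cF$. Suppose that $\xi_t=\bar f(x_t)-\mu_t$ satisfies $|\xi_t|\le B$ and $\E_k\sum_{t\in I_k}\xi_t^2\le H\zeta^2$.

With probability at least $1-2Ne^{-\ell}$, the following holds for all $k$ and all targets $y'_t\in[0,M]$ with $|y_t'-y_t|\le1/T$. The fit $\widehat f$ to the pairs $(x_t,y_t')$ of the episodes before $k$ satisfies $\|\widehat f-\bar f\|_{\cZ^k}\le\beta_k$.
\end{lemma}

\begin{proof}
Sums and norms run over the episodes before $k$. Let $\eta_t=\mu_t-y_t$, and let $g=f-\bar f$ with $f\in\cF_0$. The variables $-\psi(g(x_t))\eta_t/(8M^2)$ have conditional mean zero and squares at most $\rho(g(x_t))/(64M^2)$. Apply Lemma~\ref{lem:exp}(i) to them, and Lemma~\ref{lem:exp}(ii) to the episode totals $\sum_{t\in I_k}\rho(\xi_t)\in[0,H\rho(B)]$. With probability at least $1-(N+1)e^{-\ell}$, for all $k$ and all $f\in\cF_0$,
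\begin{equation}\label{eq:two}
-\sum_t\psi(g(x_t))\eta_t\le\tfrac18\|g\|^2+8M^2\ell,
\qquad
\sum_t\rho(\xi_t)\le2kH\zeta^2+H\rho(B)\ell .
\end{equation}
Since $|\psi(a)b|\le\rho(a)/8+8\rho(b)$, the comparison with targets $y_t$ satisfies
\[
\Delta(f,\bar f)=\|g\|^2+2\sum_t\psi(g(x_t))(\eta_t+\xi_t)\ \ge\ \tfrac12\|g\|^2-16M^2\ell-16\sum_t\rho(\xi_t).
\]
Moving $f$ and the targets by at most $1/T$ changes each term of $\Delta(f,\bar f)$ by at most $5M/T$, and each term of $\frac12\|g\|^2$ by at most $M/T$. So with targets $y'_t$, every $f\in\cF$ satisfies
\[
\Delta(f,\bar f)\ge\tfrac12\|f-\bar f\|^2-A,\qquad
A=32kH\zeta^2+16\big(M^2+H\rho(B)\big)\ell+6M\le\beta_k^2/4 .
\]
As $\Delta$ is antisymmetric, $\sup_f\Delta(\bar f,f)\le A$. The definition of the fit then gives $\Delta(\widehat f,\bar f)\le A$. Hence $\|\widehat f-\bar f\|^2\le4A\le\beta_k^2$.
\end{proof}

For $R>0$, define the uncertainty at $x$ given $\cZ$ by
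\[
u_R(\cZ,x)=\sup\{|f(x)-f'(x)|:\ f,f'\in\cF,\ \|f-f'\|_\cZ^2\le R\}\in[0,M].
\]

\begin{lemma}[Counting]\label{lem:count}
Split any list $x_1,\dots,x_n$ into consecutive blocks of length at most $J$. Let $u_t=u_R(\cZ_t,x_t)$, where $\cZ_t$ consists of the blocks before the one containing $t$. For $\varepsilon\ge1/T$,
\[
\#\{t:u_t>\varepsilon\}\le d_E\big(R/\rho(\varepsilon)+J\big).
\]
\end{lemma}

\begin{proof}
We place the points with $u_t>\varepsilon$, in order, into $\lceil R/\rho(\varepsilon)\rceil+J-1$ bins. For such a $t$, choose $g=f-f'$ with $\|g\|^2_{\cZ_t}\le R$ and $|g(x_t)|>\varepsilon$. At most $J-1$ bins contain a point of the current block. The other bins are disjoint sublists of $\cZ_t$, so $\|g\|^2\le\rho(\varepsilon)$ on one of them. Put $x_t$ there. By Lemma~\ref{lem:rho}(ii), $x_t$ is $\varepsilon$-independent of the earlier points in its bin. Hence no bin receives more than $d_E$ points.
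\end{proof}

\begin{lemma}[Total uncertainty]\label{lem:sum}
Let $R\ge HM\ell$ and $\Sigma_R=\sum_k\E_k\sum_{t\in I_k}u_R(\cZ^k,x_t)$. With probability at least $1-e^{-\ell}$,
\[
\min\{T,\Sigma_R\}\le(10+2\log M)\sqrt{d_ERT}.
\]
\end{lemma}

\begin{proof}
The claim is trivial if $d_ER>T$. Otherwise $\varepsilon_0=\sqrt{d_ER/T}$ lies in $[1/T,1]$, and $d_ER\le\sqrt{d_ERT}$. Use Lemma~\ref{lem:count} with the episodes as blocks. Since $\rho(\varepsilon)\ge\min\{\varepsilon^2,\varepsilon\}$,
\[
\sum_tu_t=\int_0^M\#\{t:u_t>\varepsilon\}\,d\varepsilon
\le T\varepsilon_0+d_ER\Big(\frac1{\varepsilon_0}+\log M\Big)+d_EHM
\le(3+\log M)\sqrt{d_ERT}.
\]
Lemma~\ref{lem:exp}(iii), applied to the episode totals, gives $\Sigma_R\le2\sum_tu_t+4HM\ell$.
\end{proof}

\section{Analysis of the Value-based Algorithm}\label{app:value}

\begin{lemma}[Sampling by rank]\label{lem:stable}
There is a $W$-stable rule with $\log W\le Cd_E\log(2N)\log(2T)\log(2TN')$. The same $W$ serves for all radii satisfying \eqref{eq:beta}.
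\end{lemma}

\begin{proof}
Fix $k$ and $h$. Put $\beta=\beta_k$, $R=25\beta^2$, $\lambda=\log(8N^2)$ and $m=\lceil100d_E\lambda\rceil$. By \eqref{eq:beta}, $\beta^2\ge2M^2\lambda$ and $\beta\ge4$.

\emph{The sample.} Let $\cZ'=([z_t])_t$ be the rounded copy of $\cZ^k$. Let $u_t$ be the uncertainty $u_R$ at $[z_t]$ given its predecessors in $\cZ'$, and let $j_t$ be the rank of $u_t$ in decreasing order. For $1/T\le\varepsilon<u_t$, Lemma~\ref{lem:count} with $J=1$ gives $j_t\le2d_ER/\rho(\varepsilon)$, because $\rho(\varepsilon)\le M^2\le R$. Therefore
\begin{equation}\label{eq:rank}
\rho(u_t)\le2d_ER/j_t ,
\end{equation}
which also holds trivially if $u_t\le1/T$. Let $w_t=\lceil j_t/m\rceil$. Independently for each $t$, with probability $1/w_t$, put $w_t$ copies of $[z_t]$ into a list $\widehat\cZ$.

\emph{Its accuracy.} For $g\in\cF_0-\cF_0$, let $S(g)$ be the sum of the terms $\rho(g([z_t]))$, stopped just after it first exceeds $R$. Let $\widehat S(g)$ be the sum of the same terms with their multiplicities in $\widehat\cZ$, so that $\E\widehat S(g)=S(g)$. Each term present in $S(g)$ is at most $\rho(u_t)$. By \eqref{eq:rank}, its contribution to $\widehat S(g)$ is at most
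\[
w_t\rho(u_t)\le M^2+2d_ER/m\le\beta^2/\lambda .
\]
By Lemma~\ref{lem:exp}(ii) and (iii), with probability at least $1-2N^2e^{-\lambda}=3/4$, every such $g$ satisfies
\begin{equation}\label{eq:sample}
\widehat S(g)\le2S(g)+\beta^2,\qquad S(g)\le2\widehat S(g)+4\beta^2 .
\end{equation}
The expected number of indices kept is at most $\sum_{j\le T}m/j\le m(1+\log T)$. So at most $n_0=\lceil4m(1+\log T)\rceil$ are kept, with probability at least $3/4$. Redraw until this and \eqref{eq:sample} both hold, and output
\[
\widehat\cF_h^k=\big\{f\in\cF:\ \|[f]-[f_h^k]\|_{\widehat\cZ}\le3\beta\big\}.
\]

\emph{Stability.} Let $f\in\cF$ and $g=[f]-[f_h^k]$. Since $|g([z])-(f-f_h^k)(z)|\le4/T$, the numbers $\|g\|_{\cZ'}$ and $\|f-f_h^k\|_{\cZ^k}$ differ by at most $4\le\beta$.
\begin{itemize}
\item If $\|f-f_h^k\|_{\cZ^k}\le\beta$, then $\|g\|_{\cZ'}^2\le4\beta^2$. The sum is never stopped, so $\|g\|_{\widehat\cZ}^2=\widehat S(g)\le9\beta^2$.
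\item If $\|f-f_h^k\|_{\cZ^k}>6\beta$, then $\|g\|^2_{\cZ'}>R$. Thus $S(g)>R$ and $\|g\|_{\widehat\cZ}^2\ge\widehat S(g)>9\beta^2$.
\end{itemize}
This proves \eqref{eq:sandwich}. The output is determined by $k$, by $[f_h^k]$, and by at most $n_0$ cover points with multiplicities at most $T$. So we may take $W=KN(TN'+1)^{n_0}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
\emph{Confidence.} Let $\mathcal U$ consist of the zero function and the functions
\[
s\mapsto\max_a\min\{f(s,a)+\omega(\mathcal G,(s,a)),H\},\qquad f\in\cF_0,\ \mathcal G\in\mathcal W.
\]
This is a deterministic set of size at most $2NW$. For each $U\in\mathcal U$, apply Lemma~\ref{lem:reg} with $y_t=r(z_t)+U(s_t')$ and $\bar f=\bar f_U$. Its hypothesis is Assumption~\ref{ass:value}. Also apply Lemma~\ref{lem:sum} with $R=144\beta_K^2$. These events and the event of Definition~\ref{def:stable} fail with total probability at most $(4N^2W+1)e^{-\ell}+\delta/2\le\delta$. Suppose they all hold. The rest of the argument is deterministic.

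Each $V_{h+1}^k$ is within $1/T$ of some $U\in\mathcal U$. By Lemma~\ref{lem:reg} and \eqref{eq:sandwich}, both $\bar f_U$ and $f_h^k$ lie in $\widehat\cF^k_h$. With $e_h^k=|\xi_U|+1/T$, we get the pointwise bounds
\begin{equation}\label{eq:point}
|f_h^k-r-\PP V_{h+1}^k|\le b_h^k+e_h^k,\qquad b_h^k\le u_R(\cZ^k,\cdot).
\end{equation}
Since $d_h^\pi\le Hd^\pi$, Assumption~\ref{ass:value} gives $\E_{d_h^\pi}e_h^k\le\sqrt H\zeta+1/T$ for every $\pi$.

\emph{One episode.} For all $s$,
\begin{align*}
(V_h^*-V_h^k)^+(s)&\le\big[e_h^k+\PP(V_{h+1}^*-V_{h+1}^k)^+\big](s,\pi_h^*(s)),\\
(V_h^k-V_h^{\pi^k})(s)&\le\big[2b_h^k+e_h^k+\PP(V_{h+1}^k-V_{h+1}^{\pi^k})\big](s,\pi_h^k(s)).
\end{align*}
For the first line, note that $(V_h^*-V_h^k)(s)\le(Q_h^*-Q_h^k)(s,\pi_h^*(s))$. If $Q_h^k=H$ at this pair, the difference is nonpositive. Otherwise $Q_h^k=f_h^k+b_h^k\ge r+\PP V^k_{h+1}-e_h^k$ there, by \eqref{eq:point}. The second line follows from $Q_h^k\le f_h^k+b_h^k$ and \eqref{eq:point}. Unrolling both lines from $s_1$ and adding,
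\[
V_1^*(s_1)-V_1^{\pi^k}(s_1)\le\sum_{h}\Big(\E_{d_h^{\pi^*}}e_h^k+\E_{d_h^{\pi^k}}\big[e_h^k+2b_h^k\big]\Big)
\le2H^{3/2}\zeta+\frac2K+2\,\E_k\sum_{t\in I_k}u_R(\cZ^k,z_t).
\]

\emph{Summation.} The regret never exceeds $T$, so it is at most $2H^{3/2}K\zeta+2+2\min\{T,\Sigma_R\}$. Lemma~\ref{lem:sum} gives \eqref{eq:main}, and Lemma~\ref{lem:stable} gives the rule. With equality in \eqref{eq:beta}, the bound reads
\[
\Reg(K)\le C\log(2H)\Big(\sqrt{d_E}\,KH\zeta+\sqrt{d_EKH^2\big(H+\rho(B)\big)\ell}\Big)+2H^{3/2}K\zeta ,
\]
where $\ell=\widetilde O(d_E)+\log(1/\delta)$. In cases (a) and (c), $\rho(B)=O(H)$. In case (b), $\rho(B)\le4H^2$ and $H\ell\le K\zeta^2$, so the term containing $\ell$ is $O(\sqrt{d_EH^3}K\zeta)$. Each case yields \eqref{eq:LY}.
\end{proof}

\section{Analysis of the Model-based Algorithm}\label{app:model}

\begin{proof}[Proof of Theorem~\ref{thm:model}]
Apply Lemma~\ref{lem:reg} with $\bar f=f_{\bar P}$. Its hypothesis is Assumption~\ref{ass:model} for $P^k$ and $\pi^k$. Apply Lemma~\ref{lem:sum} with $R=4\beta_K^2$. Both events hold with probability at least $1-\delta$. Then $\bar P\in\mathcal B^k$ for all $k$, so
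\[
V_1^k(s_1)\ge V^*_{\bar P,1}(s_1),\qquad |f_{P^k}-f_{\bar P}|\le u_R(\cZ^k,\cdot).
\]
For any $P$ and $\pi$, the Bellman equations give
\[
(V^*_{P,h}-V_h^\pi)(s)\ge\big[(P-\PP)V^*_{P,h+1}+\PP(V^*_{P,h+1}-V_{h+1}^\pi)\big](s,\pi_h(s)),
\]
with equality if $\pi$ is greedy for $P$. Unroll this for $(\bar P,\pi^*)$ and for $(P^k,\pi^k)$. By Assumption~\ref{ass:model} and Cauchy--Schwarz,
\begin{align*}
V_1^*(s_1)-V_1^k(s_1)&\le\sum_h\E_{d_h^{\pi^*}}|\xi_{\bar P,h}|\le H\zeta,\\
V_1^k(s_1)-V_1^{\pi^k}(s_1)&=\sum_h\E_{d_h^{\pi^k}}\big[\xi_{P^k,h}+(P^k-\bar P)V_{h+1}^k\big]\le H\zeta+\E_k\sum_{t\in I_k}u_R(\cZ^k,x_t).
\end{align*}
Hence $\Reg(K)\le2KH\zeta+\min\{T,\Sigma_R\}$. Lemma~\ref{lem:sum} and substitution of \eqref{eq:beta} finish the proof.
\end{proof}

This proof involves only one $\bar f$. So Markov's inequality may replace the second bound in \eqref{eq:two}: with probability at least $1-\delta/2$, $\sum_t\xi_t^2\le2T\zeta^2/\delta$. The radius $20\sqrt{T\zeta^2/\delta+H^2\ell}$ then works for $\kappa=\infty$ and any $B$, and gives the stated rate for constant $\delta$.

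\section{Two Examples}\label{app:examples}

These examples are not used in the proofs above. They justify the two places where our statements depart from the original ones.

\begin{proposition}\label{prop:ls}
Let $H\ge2$, $K\ge H^2$, $\zeta=K^{-1/2}$, $p=\zeta^4/M^5$ and $\delta=p/2$. Run Robust-LSVI with $\kappa=\infty$, any stable rule, ties broken toward action $2$, and any radii with $\beta_K\le2\beta_1$. There is an instance with at most two states and two actions, satisfying all four moment bounds of \citet{li2024}, on which $\Reg(K)=\Omega(H^2\sqrt K)$ with probability greater than $\delta$.
\end{proposition}

For this $\zeta$, the radii in both the main text and the appendix of \citet{li2024} satisfy $\beta_K\le2\beta_1$. Both instances below have $d_E\le4$ and $\log(NN')=O(\log T)$. At $K=H^2$, \eqref{eq:LY} would therefore give $\widetilde O(H^{5/2})$, while the regret is $\Omega(H^3)$.

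\begin{proof}
We work on the event of Definition~\ref{def:stable}.

\emph{Case 1: $\beta_1<H^{3/2}/12$.} At $s_1$, actions $1$ and $2$ pay $1$ and $1/2$. Each moves with probability $p$ to an absorbing state $o$ of reward $0$, and otherwise stays at $s_1$. The class consists of the functions
\[
f(s_1,1)=c+\theta,\qquad f(s_1,2)=c+\tfrac12,\qquad f(o,\cdot)=\theta M,\qquad c\in[0,H],\ \theta\in\{0,1\}.
\]
With $\theta=1$ and $c=(1-p)V(s_1)+pV(o)$, the error vanishes at $s_1$. Its $q$-th absolute moment is thus at most $HpM^q\le\zeta^q$ for $q\le4$.

In the first episode the confidence set is $\cF$, so $Q^1_h(s_1,2)=H$ and action $2$ is chosen. Suppose the first transition goes to $o$. Together with stability, this has probability at least $p-\delta/2>\delta$. From then on, functions with different $\theta$ are at distance at least $M\sqrt{H-1}\ge H^{3/2}>6\beta_K$.

As long as $(s_1,1)$ is untried, only the visits to $o$ affect the fitted $\theta$. If $V_{h+1}^k(o)=0$, the fit has $\theta=0$, and so does all of $\widehat\cF_h^k$. Then $V_h^k(o)=0$, the two bonuses at $s_1$ are equal, and action $2$ is chosen. By induction, downward in $h$ and upward in $k$, action $1$ is never tried at $s_1$. Each episode loses at least $H(1-Hp)-H/2\ge H/4$, and $KH\ge H^2\sqrt K$.

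\emph{Case 2: $\beta_1\ge H^{3/2}/12$.} Take one state and $\cF=[0,M]^2$, so there is no misspecification. Action $1$ pays $\gamma=H/(12\sqrt K)\le\beta_1/\sqrt T$ and action $2$ pays $0$. Let $n_1,n_2$ be the action counts at the start of an episode $k$ that uses action $1$ at some step $h$.

Then $Q_h^k(2)<Q_h^k(1)\le H$. By \eqref{eq:sandwich}, this forces $n_2>0$ and $b_h^k(2)\ge\beta_k/\sqrt{n_2}$. If $n_1>0$, the fit is exact, so
\[
\beta_k/\sqrt{n_2}\le b_h^k(2)<\gamma+b_h^k(1)\le13\beta_k/\sqrt{n_1}.
\]
Thus $n_1\le169n_2$ at the start of every such episode. It follows that action $2$ is played at least $(T-H)/170$ times in total, each time at cost $\gamma$.
\end{proof}

\begin{proposition}\label{prop:stage}
Under the one-function-at-a-time reading in Remark~\ref{rem:reading}, Robust-UCRL-VTR can have regret $\Omega(KH^{5/4}\zeta)$ for every $K$, even when $\mathcal P=\{\bar P\}$.
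\end{proposition}

\begin{proof}
Let $H\ge2$ and $\varepsilon=1/(2H)$. The states are $(h,j)$ with $0\le j<h\le H+1$, together with an absorbing state $o$. The start is $(1,0)$. The true kernel sends $(h,j)$ to $(h+1,j)$, and level $H+1$ to $o$. The kernel $\bar P$ differs only by sending $(h,j)$ to $(h+1,j+1)$ when $h<H$. The reward is $\frac12+\varepsilon j$ at $(H,j)$, is $\frac12-\varepsilon j$ at $(H+1,j)$, and is zero elsewhere. At the start, a second action pays $\frac12+(H-1)\varepsilon/2$ and leads to $o$ under both kernels.

For $h<H$, the $n$-step values of $(h+1,j+1)$ and $(h+1,j)$ under $\bar P$ differ by $\varepsilon$ if $h+n=H$, and agree otherwise. So each single value function has error $\varepsilon$ on at most one step of an episode, and zero error on the others. The four moment bounds therefore hold with $\zeta=\varepsilon H^{-1/4}$.

The model values the chain at $\frac12+(H-1)\varepsilon$, so the algorithm always follows it. Its true value is $\frac12$. Every episode thus loses $(H-1)\varepsilon/2=\Omega(H^{5/4}\zeta)$.
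\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}

The first lemma is a standard form of Freedman's inequality; see \citet{beygelzimer2011}.

\begin{lemma}\label{lem:exp}
Let $X_i\in[-1,1]$ and $Y_i\in[0,c]$ be adapted to a filtration, and let $\E'_i$ denote expectation given the past before index $i$. For $\lambda>0$, each of the following holds with probability at least $1-e^{-\lambda}$, simultaneously for all partial sums:
\begin{enumerate}
\item[(i)] $\sum X_i\le\sum\E'_i[X_i+X_i^2]+\lambda$;
\item[(ii)] $\sum Y_i\le2\sum\E'_iY_i+c\lambda$;
\item[(iii)] $\sum\E'_iY_i\le2\sum Y_i+4c\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $e^x\le1+x+x^2$ on $[-1,1]$, the process $\exp\sum(X_i-\E'_i[X_i+X_i^2])$ is a nonnegative supermartingale starting at $1$. The maximal inequality gives (i). For (ii), take $X_i=Y_i/c$, so that $X_i+X_i^2\le2X_i$. For (iii), take $X_i=-Y_i/(2c)$, so that $X_i+X_i^2\le X_i/2$.
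\end{proof}

\begin{lemma}\label{lem:rho}
For every $\kappa\in[1,\infty]$:
\begin{enumerate}
\item[(i)] $(a_i)\mapsto(\sum\rho(a_i))^{1/2}$ satisfies the triangle inequality;
\item[(ii)] $\sum\rho(a_i)\le\rho(\varepsilon)$ implies $\sum a_i^2\le\varepsilon^2$;
\item[(iii)] $\psi(a)^2\le\rho(a)\le a^2$ and $|\psi(a)b|\le\rho(a)/8+8\rho(b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $[0,\infty)$, the maps $a\mapsto\sqrt{\rho(a)}$ and $a\mapsto\rho(\sqrt a)$ are concave and strictly increasing, and they vanish at $0$. Hence both are subadditive. The first gives (i) by Minkowski's inequality. The second gives $\rho\big((\sum a_i^2)^{1/2}\big)\le\sum\rho(a_i)$, and so (ii).

The first part of (iii) follows from $|\psi(a)|\le|a|$. For the second, if $|b|\le|a|/8$ then $|\psi(a)b|\le\rho(a)/8$. Otherwise $|\psi(a)|\le8|\psi(b)|$, so $|\psi(a)b|\le8\rho(b)$.
\end{proof}

\end{document}
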